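# Worst-case gaps of the Wagner-Whitin relaxation for uncapacitated multi-level lot-sizing with non-speculative costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Vyve, Wolsey and Yaman relax two-level lot-sizing by intersecting discrete lot-sizing polyhedra, one for each period. We ask how the quality of this relaxation depends on the number $L$ of levels. Production is uncapacitated, holding costs are non-speculative, and setup costs may vary arbitrarily over time. For assembly systems, including systems in series, the integrality gap is at most 4 for every $L$. For distribution systems it is at most $6\lceil\log_2(L+1)\rceil+7$. When upstream holding costs may depend on the final item, this order of growth is best possible, even if the exact convex hull of every discrete lot-sizing set is used. The upper bounds give randomized polynomial-time approximation algorithms with the same ratios, up to a factor $1+\varepsilon$.

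**Keywords:** lot-sizing, multi-level, Wagner-Whitin costs, integrality gap, randomized rounding.

**MSC Classification:** 68W25, 90B05, 90C11, 90C27

## 1 Introduction

We consider uncapacitated production planning over a finite horizon when the product structure is a tree with $L$ levels. In an assembly system material flows towards the root, where a single final product faces demand. In a distribution system it flows away from the root, and demand occurs at the leaves. Stock can be held at every node, and all data are time-dependent. Holding costs are non-speculative, meaning that all echelon holding costs, in the sense of Clark and Scarf [5], are nonnegative.

Systems in series can be solved in polynomial time (Zangwill [15]). The two-level distribution problem contains the joint replenishment problem and is NP-hard (Arkin et al. [1]). If the condition on holding costs is dropped, time-varying setup costs make two levels as hard as set covering; see the discussion in Levi et al. [11].

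Pochet and Wolsey [13] showed that with one level and non-speculative costs it is enough to bound each stock variable from below in terms of the later setups. Van Vyve, Wolsey and Yaman [14] carry this over to two-level distribution. They write the resulting relaxation as an intersection of discrete lot-sizing sets, one per period, and describe the convex hull of each set by set covering constraints. They express the hope that the intersection of these hulls is a good approximation, and note that their formulation extends to more levels. Their evidence is computational, as is much of the later comparison of formulations for three levels [6, 8]. This leaves a natural question: how much can the intersection lose, and does the loss accumulate from one level to the next?

The known worst-case guarantees require stationary setup costs at all or most nodes. Levi, Roundy and Shmoys [10] give a 2-approximation for assembly systems in which the setup cost of each item is constant over time. Pedrosa adapted their algorithm to multi-level aggregation on a tree with fixed weights; see [2]. For two-level distribution with constant retailer setup costs, Levi et al. [11] obtain the ratio 1.8, which Bienkowski et al. [3] improve to 1.791 for joint replenishment. Naor and Tsachor [12] study an online two-level problem in which the cost at the root varies. Stationarity allows a setup to be moved so that it coincides with a setup at a neighboring level. With time-varying costs such a move can be arbitrarily expensive. The random shift rounding of [11] still applies and gives the ratio $L$ (Proposition 2). We know of no earlier bound that is sublinear in $L$ in this setting.

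We show that the answer depends on the direction of the flow.

- For assembly systems the gap is at most 4, whatever the number of levels (Theorem 3).
- For distribution systems the gap is at most $6\lceil\log_2(\Lambda+1)\rceil+7$. Here $\Lambda\le L$ is the largest number of nodes on a root-leaf path at which some echelon holding cost is positive (Theorem 7).
- For distribution systems with item-dependent holding costs, the gap can be as large as $\frac18\log_2L$ (Theorem 11).

The upper bounds include the cost model of [14], in which upstream stock has a single holding cost for all final items. The lower bound is not proved for that special case.

The main tool is a random rule for selecting an element of a finite ordered set. The rule always selects one of the $N$ largest elements, is monotone under inclusion, and changes its choice with probability at most $4/N$ when an element is added. Stability of this kind is familiar from min-wise hashing [4]; here it has to be combined with monotonicity. We also borrow two ideas from queueing theory. Fractional setups are viewed as priority queues in tandem, much as in Ferrari and Martin [7], and inequality (10) is a leftover-service bound of the type used in network calculus [9].

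Section 2 presents the models and the relaxation. Section 3 treats assembly systems, and Section 4 gives the upper and lower bounds for distribution systems. Section 5 lists some open questions.

## 2 Lot-sizing on a tree and its Wagner-Whitin relaxation

We write $[a,b]=\{a,\dots,b\}$, $a_{kl}=\sum_{t=k}^l a_t$ and $a^+=\max(a,0)$. There are $n$ periods. The tree has node set $V$ and root $0$, the parent of $v\ne0$ is $p(v)$, and $L$ is the largest number of nodes on a root-leaf path. A setup at node $v$ in period $t$ is indicated by $y^v_t\in\{0,1\}$ and costs $f^v_t\ge0$.

Production $x$ and stock $s$ are nonnegative, and $M$ is a large constant. As in [14], initial stocks are variables, and unit production costs have been absorbed into the holding costs $h$. The objective is the sum of the setup costs and of the holding costs for periods $0,\dots,n$. Its optimal value is denoted by $z^{LS}$.

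The assembly problem *LS-A* has the constraints

$$s^0_{t-1}+x^0_t=d_t+s^0_t,\qquad s^v_{t-1}+x^v_t=x^{p(v)}_t+s^v_t\ \ (v\neq 0),\qquad x^v_t\le My^v_t. \tag{1}$$

Its echelon costs are $e^v_t=h^v_t-\sum_{u:p(u)=v}h^u_t$. The echelon stock of $v$ is the total stock on the path from $v$ to the root.

In the distribution problem *LS-D*, each leaf $i$ is an item with demand $d^i_t$. For each node $v$ on the path from $0$ to $i$ there are variables $x^{v,i}_t$ and $s^{v,i}_t$, with holding cost $h^{v,i}_t$. The constraints are

$$s^{v,i}_{t-1}+x^{v,i}_t=x^{v',i}_t+s^{v,i}_t,\qquad \sum_i x^{v,i}_t\le My^v_t, \tag{2}$$

where $v'$ follows $v$ on the path, and $x^{v',i}_t$ stands for $d^i_t$ when $v=i$. The echelon costs are $e^{0,i}_t=h^{0,i}_t$ and $e^{v,i}_t=h^{v,i}_t-h^{p(v),i}_t$. The echelon stock is the total stock of item $i$ on the path from $v$ to $i$. If $h^{v,i}_t$ does not depend on $i$, the stocks at each node can be pooled, and for $L=2$ we recover the uncapacitated model of [14].

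In both problems the holding cost is the sum of the echelon stocks weighted by the echelon costs. The costs are *non-speculative* if $e\ge0$. For two-level distribution this is the condition of [14, Proposition 1].

A *window* $w=(u,k;v,l)$ consists of periods $k\le l$ and a path $u=v_1,\dots,v_r=v$ in the direction of the flow, with $r\ge1$. A binary vector $y$ *serves* $w$ if there are periods $k\le t_1\le\dots\le t_r\le l$ with $y^{v_j}_{t_j}=1$ for all $j$. A *staircase* of $w$ is a set $S=\{(v_{j(t)},t):t\in[k,l]\}$, where $j:[k,l]\to[1,r]$ is nondecreasing. For any $y\ge0$, the length of $S$ is $y(S)=\sum_{(v',t)\in S}y^{v'}_t$. Let $\Delta_y(w)$ be the least length of a staircase of $w$.

Fix $u$ and $k$, and write $\Delta^v(t)=\Delta_y(u,k;v,t)$, with $\Delta^v(k-1)=0$. Let $v^-$ be the node preceding $v$ on the path. Distinguishing whether a staircase ends at $v$ gives

$$\Delta^u(t)=y^u_{kt},\qquad \Delta^v(t)=\min\{\Delta^{v^-}(t),\ \Delta^v(t-1)+y^v_t\}\quad(v\neq u). \tag{3}$$

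Note that $\Delta^v(t)$ is nondecreasing in $t$.

**Observation 1** *A binary vector $y$ serves $w$ if and only if $\Delta_y(w)\ge1$.*

Indeed, given $t_1\le\dots\le t_r$ and a staircase, the nondecreasing map $m\mapsto j(t_m)$ has a fixed point, so the staircase contains a setup. For the converse, define the *greedy periods*: $t_0=k$, and $t_j$ is the first period in $[t_{j-1},l]$ with a setup at $v_j$, or $l+1$ if there is none. If $w$ is not served, then $t_r=l+1$, and using $v_j$ during $[t_{j-1},t_j-1]$ gives a staircase without setups.

For *LS-A*, let $W$ consist of the windows $(u,k;0,l)$, with weights $c_w=e^u_{k-1}d_l$. For *LS-D*, let it consist of the windows $(u,k;i,l)$ with $i$ a leaf, with weights $c_w=e^{u,i}_{k-1}d^i_l$. The next result extends the uncapacitated case of [14, Proposition 1].

**Proposition 1** *If the costs are non-speculative, the least holding cost for a given binary $y$ is*

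$$H(y)=\sum_{w\in W}c_w\,(1-\Delta_y(w))^+.$$

**Proof.** Fix $k$ and a path $u=v_1,\dots,v_r$ ending at a node with demand, and omit the item index. The periods $l$ for which $(u,k;v_r,l)$ is not served form an interval $[k,l^*]$. Suppose that it is nonempty, and take the greedy periods for $l^*$. Adding the balance equations of $v_j$ over $[k,t_j-1]$ gives

$$s^{v_j}_{k-1}+x^{v_j}_{k,t_{j-1}-1}\ge x^{v_{j+1}}_{k,t_j-1},$$

where $x^{v_{r+1}}=d$. Summing over $j$ shows that the echelon stock of $u$ at the end of period $k-1$ is at least $d_{kl^*}$. As $e\ge0$, the holding cost is at least $H(y)$.

To attain this value, route each demand $d_l$ separately, working upstream. At each node use the latest setup that is not later than the period in which the material is needed. If there is none, use that node's initial stock. The demand then belongs to the echelon stock of $u$ at the end of period $k-1$ exactly when $k\le l$ and the corresponding window is not served. □

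The linear relaxation that we study is

$$z^{LP}=\min\ \sum_{v\in V}\sum_{t=1}^nf^v_ty^v_t+\sum_{w\in W}c_w\zeta_w \tag{4}$$

$$\zeta_w+y(S)\ge1\qquad w\in W,\ S\text{ a staircase of }w, \tag{5}$$

$$\zeta\ge0,\qquad 0\le y\le1. \tag{6}$$

It has an extended formulation of polynomial size, obtained from (3) as in [14, Observation 2].

Let $X_k$ be the set of integer solutions of (5)–(6) when only the windows starting in period $k$ are retained. This is the multi-level discrete lot-sizing set, written in the variables of the extended formulation of [14]. Let $z^{H}$ be the minimum of (4) over the intersection of the sets $\mathrm{conv}(X_k)$. With non-speculative costs,

$$z^{LP}\le z^H\le z^{LS}.$$

For two-level distribution, $z^{LP}=z^H$ by [14, Theorem 3]. We prove our upper bounds against $z^{LP}$ and our lower bound against $z^H$, so that every result applies to both relaxations.

An *$(\alpha,\beta)$-rounding* of $y\ge0$ is a random binary vector $Y$ such that

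$$\Pr(Y^v_t=1)\le\alpha y^v_t,\qquad \Pr(Y\text{ does not serve }w)\le\beta\,(1-\Delta_y(w))^+ \tag{7}$$

for all $v,t$ and all $w\in W$ with $c_w>0$. If $y$ is optimal in (4)–(6), Proposition 1 turns $Y$ into a production plan of expected cost at most $\max(\alpha,\beta)z^{LP}$.

Our main roundings require $Ny$ to be integral for some integer $N$, and take time polynomial in $N$ and the size of the instance. To bound the gap, any sufficiently large common denominator of a rational optimal solution will do. For algorithms we use the following.

**Observation 2** *Let $y'=\lfloor(N+n)y\rfloor/N$. A staircase has at most $n$ elements, so*

$$y'\le(1+n/N)\,y,\qquad (1-\Delta_{y'}(w))^+\le(1+n/N)(1-\Delta_y(w))^+.$$

*Thus taking $N\ge n/\varepsilon$ loses at most a factor $1+\varepsilon$.*

For comparison, we first record what random shifts [11] give.

**Proposition 2** *For LS-A and LS-D with non-speculative costs, $z^{LS}\le Lz^{LP}$.*

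**Proof.** For each node $v$, take a uniformly shifted grid of spacing $1/L$ on the real line. Set $Y^v_t=1$ if $(y^v_{1,t-1},y^v_{1t}]$ contains a grid point. This has probability at most $Ly^v_t$.

Given a window $w$, take its greedy periods for $Y$. Let $\eta_j\in(0,1/L]$ be the distance from $y^{v_j}_{1,t_{j-1}-1}$ to the next larger grid point of $v_j$. If $w$ is not served, the greedy staircase shows that

$$\Delta_y(w)<\sum_j\eta_j\le\eta_1+1-1/L.$$

As $\eta_1$ is uniform, this has probability at most $L(1-\Delta_y(w))^+$. □

In particular, the gap is at most 2 for the uncapacitated two-level problem of [14] without start-up costs. The factor $L$ arises because each level adds its own delay. The rest of the paper is about avoiding this accumulation.

## 3 Assembly systems *LS-A*

**Theorem 3** *For LS-A with non-speculative costs, $z^{LS}\le4z^{LP}$. For every $\varepsilon>0$, a plan of expected cost at most $(4+\varepsilon)z^{LP}$ can be found in time polynomial in $1/\varepsilon$ and the size of the instance.*

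Reversing both time and the direction of the flow preserves staircases and service. It maps the windows of *LS-A* to windows that start at the root. **From now on, the flow is therefore directed away from the root.**

The proof has three parts. We represent $y$ by moving packets, construct a rule for selecting packets, and place a setup wherever the selected packet changes.

### 3.1 Packets

Let $q$ be a nonnegative integer vector indexed like $y$, and fix a node $u$. In period $t$, node $u$ creates $q^u_t$ *packets*. Packets are numbered $1,2,\dots$ in order of creation. Let $\tau(a)$ be the period in which packet $a$ is created, and put $\tau(0)=0$. Let $A^u(t)$ be the set of packets created up to period $t$.

For a proper descendant $v$ of $u$, set $A^v(0)=\emptyset$. Obtain $A^v(t)$ from $A^v(t-1)$ by adding the $q^v_t$ largest packets of $A^{p(v)}(t)\setminus A^v(t-1)$, or all of them if there are fewer. Thus

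$$A^v(t-1)\subseteq A^v(t)\subseteq A^{p(v)}(t).$$

**Observation 3** *Fix $b\ge0$, and let $\Phi^v(t)$ be the number of packets in $A^v(t)$ that are larger than $b$. As these packets have priority over all others,*

$$\Phi^v(t)=\min\{\Phi^{p(v)}(t),\ \Phi^v(t-1)+q^v_t\}\qquad(v\ne u). \tag{8}$$

*Taking $b=q^u_{1,k-1}$ and comparing with (3), we see that $\Delta_q(u,k;v,l)$ is the number of packets $a\in A^v(l)$ with $\tau(a)\ge k$.*

A *selection rule* assigns to each finite set $A$ of packets a value $\lambda(A)\in A\cup\{0\}$, in such a way that $A\subseteq A'$ implies $\lambda(A)\le\lambda(A')$. We write $\lambda^v(t)=\lambda(A^v(t))$.

**Proposition 4** *Let $\lambda$ be a selection rule and $Y$ a binary vector. Suppose that whenever $\lambda^v(t)=a>\lambda^v(t-1)$, either $Y^v_t=1$ or $Y$ serves $(u,\tau(a);v,t)$. Then $Y$ serves $(u,\tau(a);v,t)$ whenever $\lambda^v(t)=a\ge1$.*

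**Proof.** We use induction on the depth of $v$. A served window remains served when its time interval is enlarged. So we may assume that $t$ is the first period with $\lambda^v(t)=a$, and then that $Y^v_t=1$. If $v=u$, the claim follows from $\tau(a)\le t$. Otherwise $\lambda^{p(v)}(t)\ge a$, so by induction $Y$ serves $(u,\tau(a);p(v),t)$. We append the setup at $(v,t)$. □

### 3.2 A stable selection rule

The *rank* of $a$ in $A$ is the number of elements of $A$ that are at least $a$. The parameter $K$ in the next result is needed only in Section 4.

**Proposition 5** *For integers $K\ge0$ and $N\ge1$ there is a random selection rule with the following properties for every fixed set $A$.*

i. *If $\lambda(A)\ne0$, its rank in $A$ exceeds $K$.*

ii. *If $m\in[0,N]$ and $|A|\ge K+m$, then $\lambda(A)$ is one of the $K+m$ largest elements of $A$ with probability at least $m/N$.*

iii. *For every packet $b$, $\Pr(\lambda(A\cup\{b\})\ne\lambda(A))\le4/N$.*

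**Proof.** Give the packets independent thresholds $r_a\in[1,N]$ with

$$\Pr(r_a\le j)=\pi_j=\frac{2}{N+2-j}\qquad j\in[1,N].$$

Call $a\in A$ *ripe* in $A$ if its rank is at least $K+r_a$. Let $\lambda(A)$ be the largest ripe packet, or $0$ if there is none. Ranks do not decrease when $A$ grows, so this is a selection rule, and (i) holds.

If $|A|\ge K+j$ with $j\in[0,N]$, the probability that none of the $K+j$ largest elements is ripe is

$$F_j=\prod_{i=1}^j(1-\pi_i)=\frac{(N-j)(N+1-j)}{N(N+1)}\le1-\frac jN.$$

This proves (ii).

For (iii), let $b\notin A$ and $A'=A\cup\{b\}$, and suppose that $a=\lambda(A')\ne\lambda(A)$. An element of rank $K+N$ is always ripe, so the rank of $a$ in $A'$ is $K+j$ for some $j\in[1,N]$. If $a\ne b$, then $a$ is ripe in $A'$ but not in $A$, which forces $b>a$ and $r_a=j$. There are three cases.

1. $a=b$. Here $j$ is determined by $A'$, and the probability is
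$$F_{j-1}\pi_j=\frac{2(N+1-j)}{N(N+1)}\le\frac2{N+1}.$$
2. $a\ne b$ and $j=1$. The probability is at most $\pi_1=2/(N+1)$. This case requires the rank of $b$ to be at most $K$, and then case 1 is impossible.
3. $a\ne b$ and $j\in[2,N]$. For each such $j$, the probability is at most
$$F_{j-1}(\pi_j-\pi_{j-1})=\frac{2(N+1-j)}{N(N+1)(N+3-j)}\le\frac{2}{N(N+1)}.$$

The total is at most $\frac2{N+1}+\frac{2(N-1)}{N(N+1)}<\frac4N$. □

### 3.3 Windows that start at the root

**Proposition 6** *If $y\ge0$ and $Ny$ is integral, there is a random binary vector $Y$ satisfying (7) with $\alpha=4$ and $\beta=1$ for all windows that start at the root.*

**Proof.** Form the packets for $u=0$ and $q=Ny$, and use the rule of Proposition 5 with $K=0$. Set $Y^v_t=1$ if and only if $\lambda^v(t)>\lambda^v(t-1)$.

The sets $A^v(t)$ are deterministic, and $A^v(t)$ arises from $A^v(t-1)$ by at most $q^v_t$ insertions. By (iii), $\Pr(Y^v_t=1)\le4q^v_t/N=4y^v_t$.

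Let $w=(0,k;v,l)$ and $m=\min(N,\Delta_q(w))$. By Observation 3, the $m$ largest packets of $A^v(l)$ were created in period $k$ or later. If $\lambda^v(l)$ is one of them, Proposition 4 shows that $w$ is served. By (ii), this fails with probability at most $1-m/N=(1-\Delta_y(w))^+$. □

**Proof of Theorem 3.** After reversal, Proposition 6 gives a $(4,1)$-rounding for *LS-A*. Apply Proposition 1 and Observation 2. □

## 4 Distribution systems *LS-D*

In *LS-D*, windows can start at any node. Let $U$ be the set of nodes $u$ with $e^{u,i}_t>0$ for some $i$ and $t$. We assume that $U\ne\emptyset$, as otherwise $z^{LS}=0$. Let $\Lambda\le L$ be the largest number of nodes of $U$ on a root-leaf path.

### 4.1 A logarithmic upper bound

**Theorem 7** *For LS-D with non-speculative costs, let $g=\lceil\log_2(\Lambda+1)\rceil$. Every rational $y\ge0$ has a $(6g+7,\,2)$-rounding, and hence $z^{LS}\le(6g+7)z^{LP}$. For every $\varepsilon>0$, a plan of expected cost at most $(1+\varepsilon)(6g+7)z^{LP}$ can be found in time polynomial in $1/\varepsilon$ and the size of the instance.*

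Applying Proposition 6 separately at every node of $U$ could pay for the same fractional setup $\Lambda$ times. We instead remove capacity once it has been paid for. We first show that one such removal shortens staircases only slightly. We then organize the removals in $g$ rounds, and finally repair the few windows that remain unserved.

Take an even $N>6g+3$ with $Ny$ integral, and put

$$\rho=\frac{6g+3}{N},\qquad\gamma=\sqrt{1-\rho},\qquad\bar\Delta_q=\min(N,\Delta_q).$$

A *state* consists of a nonnegative integer vector $q$ and a set $O$ of *open* pairs $(v,t)$, with $q^v_t=N$ on $O$. We identify $O$ with its incidence vector.

Let $R$ be a connected set of nodes with top node $u$. An *extraction on $R$* produces a new state $(q',O')$ as follows.

1. Form the packets for $u$ and $q$, and mark each packet independently with probability $\rho$. Let $\mu(A)$ be the largest marked packet of $A$, or $0$ if there is none. This is a selection rule.
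2. Obtain $O'$ from $O$ by adding all pairs $(v,t)$ with $v\in R$ and $\mu^v(t)>\mu^v(t-1)$.
3. For $v\in R$, say that a packet of $A^v(t)\setminus A^v(t-1)$ is *charged to* $(v,t)$ if $A^v(t)$ contains no larger marked packet. Set $q'=N$ on $O'$. At every other pair, obtain $q'$ from $q$ by subtracting the number of packets charged to it.

We have $\mu^v(t)>\mu^v(t-1)$ exactly when some packet charged to $(v,t)$ is marked. Whether a packet is charged does not depend on its own mark. Hence

$$\Pr(\mu^v(t)>\mu^v(t-1))\le\rho\;\mathbb E[\text{number of packets charged to }(v,t)].$$

Let $\xi^v(l)$ be the number of packets of $A^v(l)$ that are larger than $\mu^v(l)$. As $\Pr(\xi^v(l)\ge j)\le(1-\rho)^j$, comparison with a geometric variable gives

$$\mathbb E\big[\gamma^{-\xi^v(l)}\big]\le\sum_{j\ge0}\rho(1-\rho)^j\gamma^{-j}=1+\gamma\le2. \tag{9}$$

**Proposition 8** *For every window $w=(u',k;v,l)$ with $u',v\in R$, we have $\bar\Delta_{q'}(w)\ge\bar\Delta_q(w)-\xi^v(l)$.*

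**Proof.** Fix the marks. Let $b=\mu^v(l)$ and define $\Phi$ as in Observation 3, so that $\Phi^v(l)=\xi^v(l)$. For nodes $x$ on the path of $w$, set

$$\hat q^x_t=q^x_t-\big(\Phi^x(t)-\Phi^x(t-1)\big)\ge0.$$

We first show that $\Delta_{q'}(w)\ge\min(N,\Delta_{\hat q}(w))$. Let $S=\{(x_t,t):t\in[k,l]\}$ be a staircase with $q'(S)<N$. It contains no pair of $O'$. So for $t<l$,

$$\mu^{x_t}(t)\ge\mu^{x_{t+1}}(t)=\mu^{x_{t+1}}(t+1).$$

Also $\mu^{x_l}(l)\ge b$, and therefore $\mu^{x_t}(t)\ge b$ for all $t\in[k,l]$. A packet charged to $(x_t,t)$ is unmarked, since this pair is not open. It is therefore larger than $\mu^{x_t}(t)$, and so larger than $b$. Thus $q'\ge\hat q$ on $S$, as required.

It remains to compare $\hat q$ with $q$. Write $z^x(t)=\Delta_q(u',k;x,t)$ and $\hat z^x(t)=\Delta_{\hat q}(u',k;x,t)$. We claim that

$$z^x(t)\le\hat z^x(t)+\Phi^x(t). \tag{10}$$

This is clear for $t=k-1$. For $x=u'$ it follows from $z^x(t)=\hat z^x(t)+\Phi^x(t)-\Phi^x(k-1)$. Otherwise we use induction on $t$ and the depth of $x$. By (3) there are two cases.

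1. $\hat z^x(t)=\hat z^x(t-1)+\hat q^x_t$. Then
$$\hat z^x(t)+\Phi^x(t)=\hat z^x(t-1)+\Phi^x(t-1)+q^x_t\ge z^x(t-1)+q^x_t\ge z^x(t).$$
2. $\hat z^x(t)=\hat z^{p(x)}(t)<\hat z^x(t-1)+\hat q^x_t$. As $\hat z^x$ is nondecreasing, $\hat q^x_t>0$. Then (8) gives $\Phi^x(t)=\Phi^{p(x)}(t)$, and so
$$\hat z^x(t)+\Phi^x(t)=\hat z^{p(x)}(t)+\Phi^{p(x)}(t)\ge z^{p(x)}(t)\ge z^x(t).$$

Taking $(x,t)=(v,l)$ in (10) completes the proof. □

**Proposition 9** *There is a random set $O$ with $\Pr((v,t)\in O)\le(6g+3)y^v_t$ for all $v,t$, such that every window $w$ starting at a node of $U$ satisfies*

$$\Pr(O\text{ does not serve }w)\le2^g\gamma^{\bar\Delta_{Ny}(w)}.$$

**Proof.** Let $\sigma(v)\in[0,2^g-1]$ be the number of nodes of $U$ on the path from $0$ to $v$, ends included. Start with $q=Ny$ and $O=\emptyset$, and perform rounds $j=g-1,\dots,0$. In round $j$, for each $u\in U$ such that $\sigma(u)$ is an odd multiple of $2^j$, carry out an extraction with new marks on

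$$R(u)=\{v:\ v\text{ is in the subtree of }u,\ \sigma(v)<\sigma(u)+2^j\}.$$

The sets used within one round are disjoint.

Consider a pair $(v,t)$ and the extractions at whose start it is not yet open. Together they charge at most $Ny^v_t$ packets to it. So it is opened with probability at most $\rho Ny^v_t=(6g+3)y^v_t$.

For the second assertion we prove the following by induction on $j$. The case $j=g$, $m_0=0$ is the one required.

*Claim.* Condition on the history up to the moment when $j$ rounds remain, and let $q$ be the current vector. Let $m_0$ be a multiple of $2^j$. Let $w=(u,k;v,l)$ satisfy $u\in U$ and $m_0<\sigma(u)\le\sigma(v)<m_0+2^j$. Then the final set $O$ fails to serve $w$ with probability at most $2^j\gamma^{\bar\Delta_q(w)}$.

For $j=0$ there is no such window. Let $j\ge1$ and $m=m_0+2^{j-1}$. If $\sigma(v)<m$, the next round does not touch the path of $w$, and the claim follows by induction.

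Otherwise let $u^*\in U$ be the node on the path from $0$ to $v$ with $\sigma(u^*)=m$. The next round contains an extraction on $R(u^*)$, and $v\in R(u^*)$. Let $\xi=\xi^v(l)$ and $t^*=\tau(\mu^v(l))$ refer to this extraction. By (9), it suffices to show that, given the outcome of this round, the failure probability is at most

$$2^{j-1}\gamma^{\bar\Delta_q(w)-\xi}. \tag{11}$$

Packets created after period $t^*$ are larger than $\mu^v(l)$. Hence Observation 3 gives

$$\Delta_q(u^*,k';v,l)\le\xi\qquad k'\in[t^*+1,l+1]. \tag{12}$$

We distinguish three cases.

1. $\sigma(u)>m$. The path of $w$ lies in $R(u^*)$. The induction hypothesis with $m$ in place of $m_0$, together with Proposition 8, gives (11).

2. $\sigma(u)\le m$ and $t^*<k$. Now $u^*$ lies on the path of $w$, so $\Delta_q(w)\le\Delta_q(u^*,k;v,l)\le\xi$. The bound (11) is then at least 1.

3. $\sigma(u)\le m$ and $t^*\ge k$. By Proposition 4, the open pairs serve $(u^*,t^*;v,l)$. If $u=u^*$, then $w$ is served. Otherwise $w$ is served as soon as $w'=(u,k;p(u^*),t^*)$ is. Concatenating staircases and using (12) with $k'=t^*+1$ gives $\Delta_q(w)\le\Delta_q(w')+\xi$. The path of $w'$ is untouched in this round, and $\sigma(p(u^*))<m$. The induction hypothesis for $w'$ gives (11). □

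**Proof of Theorem 7.** Take the set $O$ of Proposition 9. For each $u\in U$, form the packets for $u$ and the original vector $q=Ny$. Draw a rule $\lambda$ from Proposition 5, independently of $O$, with both parameters equal to $N/2$. Say that $u$ *repairs* $(v,t)$ if $\lambda^v(t)=a>\lambda^v(t-1)$ and $O$ does not serve $(u,\tau(a);v,t)$. Let $Y$ consist of $O$ and all repaired pairs.

By Proposition 5(iii), $\lambda^v$ increases in period $t$ with probability at most $8q^v_t/N=8y^v_t$. When it increases to $a$, Proposition 5(i) and Observation 3 give $\Delta_q(u,\tau(a);v,t)>N/2$. Given $\lambda$, the set $O$ therefore fails to serve this window with probability at most

$$2^g\gamma^{N/2}\le2^ge^{-(6g+3)/4}.$$

At most $\Lambda<2^g$ nodes can repair a given pair. As $e^{3/2}>4$ and $8e^{-3/4}<4$,

$$\Pr(Y^v_t=1)\le\big(6g+3+8\cdot4^ge^{-(6g+3)/4}\big)\,y^v_t\le(6g+7)\,y^v_t.$$

Now let $w=(u,k;i,l)$ have $c_w>0$, so that $u\in U$. If $\Delta_y(w)<1/2$, the second condition of (7) is trivial for $\beta=2$. Otherwise let $m=\bar\Delta_q(w)-N/2$. The $N/2+m$ largest packets of $A^i(l)$ were created in period $k$ or later. The vector $Y$ satisfies the hypothesis of Proposition 4 for the rule of $u$, so $w$ is served if $\lambda^i(l)$ is one of these packets. By Proposition 5(ii), this fails with probability at most

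$$1-2m/N=2(1-\Delta_y(w))^+.$$

The remaining assertions follow from Proposition 1 and Observation 2. □

### 4.2 Holding costs of bounded spread

When holding costs do not grow too much from the root to the leaves, the bounds become independent of the number of levels.

**Corollary 10** *Consider LS-D with non-speculative costs, and let $\kappa\ge1$.*

i. *If $h^{i,i}_t\le\kappa h^{0,i}_t$ for all $i$ and $t$, then $z^{LS}\le\max(4,\kappa)\,z^{LP}$.*

ii. *If $h^{v,i}_t=h^v\omega^i_t$, where $\omega\ge0$, $h^v$ is nondecreasing away from the root and $1\le h^v\le\kappa$, then*
$$z^{LS}\le\big(6\big\lceil\log_2(2+\lceil\log_2\kappa\rceil)\big\rceil+7\big)\,z^{LP}.$$

**Proof.** For (i), use Proposition 6. If $(0,k;i,l)$ is served, so is every window $(u,k;i,l)$. The total weight of these windows is $h^{i,i}_{k-1}d^i_l$, which is at most $\kappa$ times the weight of $(0,k;i,l)$. Thus $\mathbb E[H(Y)]\le\kappa H(y)$.

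For (ii), round each $h^v$ up to a power of two, and let $\tilde H$ be the function $H$ for the new costs. These costs are non-speculative and have $\Lambda\le1+\lceil\log_2\kappa\rceil$. The value $\Delta_y(u,k;i,l)$ does not decrease as $u$ moves towards $i$. So $H(y)$ is a linear function of $h$ with nonnegative coefficients, and $H\le\tilde H\le2H$. Apply the rounding of Theorem 7 for the new costs to an optimal $y$ for the original costs. Then $\mathbb E[H(Y)]\le2\tilde H(y)\le4H(y)$, and the setup cost grows by at most the stated factor. □

### 4.3 A lower bound for item-dependent holding costs

**Theorem 11** *For every integer $g\ge5$ there is an instance of LS-D with $L=2^g$ levels and non-speculative, item-dependent holding costs such that $z^H\le4$ and $z^{LS}\ge g/2$.*

With Theorem 7, this shows that the worst-case gap of either relaxation, over non-speculative instances of *LS-D* with at most $L$ levels, is $\Theta(\log L)$. The construction exploits the fact that the setups at a node must suit all the branches below it.

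**Proof.** Let $\delta=4/g$. We define families $\mathcal C_j$ of square arrays of order $n_j=2^j-1$, whose rows represent levels and whose columns represent periods. The family $\mathcal C_0$ contains only the empty array. The family $\mathcal C_j$ consists of the block arrays

$$C=\begin{pmatrix}C_1&0&0\\ \infty&C_2&\infty\\ \infty&\infty&a\end{pmatrix},\qquad C_1,C_2\in\mathcal C_{j-1},\quad a\in\{0,\delta\}. \tag{13}$$

We call the single entry $a$ the *corner*. The members of $\mathcal C_j$ agree off the diagonal, and their diagonals range over $\{0,\delta\}^{n_j}$. An array in $\mathcal C_g$ contains $2^{g-j}$ diagonal blocks from $\mathcal C_j$, which we say have *height* $j$. Each diagonal position is the corner of exactly one block.

For $C\in\mathcal C_j$, let $D_C(k)$ be the least length of a staircase of the window $(k,k;n_j,n_j)$. A staircase of finite length must cross the columns of $C_1$ within $C_1$, and can then continue at no cost. If its window starts in $C_2$, it must cross the columns of $C_2$ within $C_2$ and end at the corner. Hence

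$$D_C(k)=\begin{cases}D_{C_1}(k)&k\le n_{j-1},\\ D_{C_2}(k-n_{j-1})+a&n_{j-1}<k<n_j,\\ a&k=n_j.\end{cases} \tag{14}$$

*The instance.* Let $n=n_g$. The nodes are the strings over $\{0,\delta\}$ of length at most $n$, ordered by extension. This is a complete binary tree with $2^g$ levels. A leaf $i$ is the diagonal of an array $C^i\in\mathcal C_g$. A node of length $t\ge1$ receives row $t$ of $C^i$, which is the same for all leaves $i$ below it. The root receives a row of entries $\infty$. The data are as follows.

- A setup costs $0$ at an entry $\infty$, and costs $g$ at an entry $0$.
- At the entry $\delta$ of a node of length $t$, a setup costs $2^{-(g-j)}2^{-(t-1)}$, where $j$ is the height of the block with corner $t$. For each $j\in[1,g]$, these costs sum to 1 over the tree.
- Every leaf has unit demand in period $n$ and no other demand.
- We set $e^{u,i}_{k-1}=g$ if $u$ has length $k$ and $D_{C^i}(k)\ge1$. All other echelon costs are zero.

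*The relaxation.* Let $y$ take the values $1,\delta,0$ at the entries $\infty,\delta,0$ respectively. Its setup cost is $g\delta=4$, and $\Delta_y(w)\ge1$ whenever $c_w>0$. Put $\zeta_w=0$ on these windows and $\zeta_w=1$ on the others.

Fix $k$, and draw $\theta$ uniformly from $(0,1]$. For every node $u$ of length $k$, every $v$ in its subtree and every $t\ge k$, place a setup at $(v,t)$ if

$$\Delta_y(u,k;v,t-1)<\theta\le\Delta_y(u,k;v,t).$$

By (3), this has probability at most $y^v_t$, and the chosen periods are nondecreasing along each path. So all windows of positive weight that start in period $k$ are served. Adding further setups at random makes the expected vector equal to $y$. Thus $(y,\zeta)$ satisfies the constraints of $\mathrm{conv}(X_k)$ for every $k$, and $z^H\le4$.

*Integer solutions.* Suppose that some plan costs less than $g/2$. It has no setup at an entry $0$, and it serves all windows of positive weight. Call an entry $\delta$ *bought* if the plan has a setup there. Call a staircase *clear* if it contains no entry $\infty$ and no bought entry.

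For a block $C$ of $C^i$, let $\mathrm{lag}(C)$ be the largest $D_C(k)$ over those $k$ whose window in $C$ has a clear staircase, or $0$ if there is no such $k$. A clear staircase contains no setup, so $\mathrm{lag}(C^i)<1$ for every leaf $i$.

In (13), a clear staircase of $C_1$ extends along the zeros. A clear staircase of $C_2$, or the empty staircase, extends through the corner unless the corner is bought. By (14),

$$\mathrm{lag}(C)\ge\mathrm{lag}(C_1),\qquad \mathrm{lag}(C)\ge\mathrm{lag}(C_2)+a\ \text{ if the corner is not bought}. \tag{15}$$

Choose a leaf uniformly at random. Consider the block with corner $t$, and condition on the first $t-1$ symbols of the leaf. This fixes $C_1$, $C_2$ and their bought entries. Let $C^{(0)}$ and $C^{(\delta)}$ be the two equally likely completions. By (15), $\mathrm{lag}(C^{(0)})$ is at least both $\mathrm{lag}(C_1)$ and $\mathrm{lag}(C_2)$. For $C^{(\delta)}$, use the first inequality of (15) if its corner is bought and the second otherwise. This gives

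$$\mathrm{lag}(C^{(0)})+\mathrm{lag}(C^{(\delta)})\ge\mathrm{lag}(C_1)+\mathrm{lag}(C_2)+\delta\cdot\mathbf 1[\text{the corner of }C^{(\delta)}\text{ is not bought}].$$

Let $m_j$ be the expected average lag of the blocks of height $j$, with $m_0=0$. Let $b_j$ be the amount that the plan spends on corners of height $j$. By the choice of the costs, $b_j$ is the probability that such a corner is bought, given that it equals $\delta$, averaged over the blocks. Therefore

$$m_j\ge m_{j-1}+\frac\delta2(1-b_j)\qquad j\in[1,g].$$

Summing over $j$ gives $1>m_g\ge\frac2g\big(g-\sum_jb_j\big)$. Thus $\sum_jb_j>g/2$, a contradiction. □

## 5 Conclusions

We have bounded the loss incurred when an uncapacitated multi-level problem with non-speculative costs is convexified one period at a time, as proposed in [14]. In assembly systems the loss is at most a factor 4 at any depth, even with arbitrary time-varying setup costs. In distribution systems it is at most logarithmic in the number of levels at which holding costs increase. With item-dependent holding costs this order is attained, and no better description of the individual discrete lot-sizing sets can remove it.

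Several questions remain open. Theorem 11 uses item-dependent holding costs and a tree of size exponential in $L$. We do not know whether the gap is bounded when each node has one holding cost for all items, beyond the cases covered by Corollary 10. The theorem also concerns the relaxation only, and leaves open whether a constant-factor approximation for *LS-D* can be obtained by other means. For assembly systems, we have not shown that 4 is the best constant. Finally, it would be interesting to extend the rounding to the formulation with start-ups of [14], in which a single start-up can serve windows that lie far apart.
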